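# Constant Depth Neural Networks for Iterated Addition on Elliptic Curves and Related Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network, modeled as a threshold circuit of polynomial size with polynomially bounded weights, can add $n$ numbers in depth 2 and multiply them in depth 4. We show that constant depth also suffices for the group law of an elliptic curve over a finite field. The curve is built into the network, and points are given in projective coordinates. Over a prime field, $n$ points can be added in depth 4, and multiples of a fixed point can be computed in depth 3. The same bounds hold for suitably embedded abelian varieties of bounded dimension. It follows that, unless $TC^0=NC^1$, a fixed connected algebraic group over a finite field has constant-depth networks for multiple product over all finite extensions exactly when it is solvable.

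For subset sums of fixed points in a prime-order subgroup of an elliptic curve, we also compute a *unique* representation of the result in constant depth. Consequently, discrete logarithms in such subgroups can be found by a constant-depth quantum circuit with fan-out gates, with randomized polynomial-time classical processing before and after. Moreover, the decisional Diffie–Hellman assumption for such subgroups gives pseudorandom functions in $TC^0$.

## 1 Introduction

A standard model of a neural network is the *threshold circuit*, in which every gate compares a weighted sum of Boolean inputs with a constant. Its *size* is the number of gates. Its *depth*, the number of layers, measures parallel time. In this paper a *network* is a threshold circuit of polynomial size with polynomially bounded integer weights. The functions computed by networks of constant depth form the nonuniform class $TC^0$.

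Much of the power of these networks comes from combining $n$ operands at once, where a binary tree would take $\log n$ stages. It is natural to ask which group laws allow this. Over an algebraically closed field, the connected algebraic groups of dimension one are the additive group, the multiplicative group and the elliptic curves. The first two correspond to iterated addition and multiple product. We treat the third, and then all connected algebraic groups over finite fields.

## 2 Related Work

Beame, Cook and Hoover [4] reduced multiple product to addition by taking discrete logarithms modulo small primes. Using a theorem of Goldmann, Håstad and Razborov [8], Siu and Roychowdhury [23] obtained depth 2 for iterated addition, depth 3 for multiplication, division and powering, and depth 4 for multiple product. Word problems of finitely generated solvable linear groups lie in $TC^0$ [12]. On the other hand, multiple product in any nonsolvable finite group is complete for $NC^1$ [3].

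The small-primes method does not apply directly to an elliptic curve modulo a large prime $p$. When its points are lifted to the integers, they satisfy the curve equation only modulo $p$, so no group law is available modulo the small primes. The earlier constructions known to us add the points in a chain or a tree, and their depth grows with $n$.

The same gap appears in applications. The pseudorandom functions of Naor and Reingold [18] are in $TC^0$ when based on subgroups of $\mathbb F_p^*$. Shor's factoring algorithm [22] has logarithmic quantum depth [6], and constant depth with fan-out gates [9]. For discrete logarithms on ordinary elliptic curves over $\mathbb F_{2^s}$, Rötteler and Steinwandt [20] obtained depth $O(\log^2 s)$ and left open whether fan-out gates help asymptotically.

Prime fields present a further obstacle. Both applications call for a unique representation of each point. The usual choice is affine coordinates (see, e.g., [21]). These require inversion modulo $p$, which is not known to be possible in polylogarithmic depth.

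Our main contribution is a formula for the sum of $n$ points that consists of polynomially many products, each factor depending on a single point (Theorem 1). It gives the depth bounds (Theorem 2) and the classification of algebraic groups (Theorem 3). It also lets us control the scale of the projective coordinates, and so avoid inversion (Theorem 4). To our knowledge, the resulting quantum algorithm (Theorem 5) is the first for general curves over prime fields with polynomial size and even polylogarithmic depth.

Several ingredients are borrowed. The formula rests on Mumford's theta groups [15], and is related to Koizumi's theta relations [11] and to circular summation identities [5]. Non-rational points were used to avoid exceptional inputs of addition laws in [2]. Our use of Newton's identities with Ben-Or's interpolation follows Andrews and Wigderson [1]. Normalization by the division polynomial of index $q-1$ is adapted from Lauter and Stange [13].

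The results are asymptotic, and the polynomial size bounds are large. We do not prove that the depths 4 and 3 are optimal, and we do not treat multiplication of a variable point by a long scalar.

## 3 Main Results

Throughout, $q$ is a power of the prime $p$, and "polynomial" means polynomial in $n$ and $\log q$. Field elements are written in a polynomial basis over $\mathbb F_p$, with residues in binary.

**Definition 1** A *standard model* is an abelian variety $A\subset\mathbb P^d$ over $\mathbb F_q$, embedded by the complete linear system of a symmetric line bundle $L$. We require that $p\nmid d+1$ and that every section of $L^j$, $j\ge1$, be given by a form of degree $j$. We regard $d$ as a constant.

Every elliptic curve has a standard model: take the Weierstrass coordinates $(1:x:y)$ if $p\ne3$, and $(1:x:y:x^2)$ if $p=3$.

**Definition 2** *Iterated addition on $A$* is the problem of computing some nonzero vector of homogeneous coordinates of $P_1+\dots+P_n$ from homogeneous coordinates of $P_1,\dots,P_n\in A(\mathbb F_q)$. In *subset summation* the $P_i$ are fixed, the input is $b\in\{0,1\}^n$, and the output represents $\sum b_iP_i$.

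Taking $P_i=2^{i-1}P$ gives the multiples of a fixed point $P$.

As in [23], $\widehat{LT}_j$ is the class of functions computed by networks of depth $j$. We shall use an extension $K$ of $\mathbb F_q$ of polynomial degree. Sums, products, $\mathbb F_p$-linear maps and zero tests in $K$ have constant-depth networks, constructible in polynomial time. Indeed, substituting a large power of 2 for the generator of $K$ reduces them to the integer operations of [4, 23]. Hence a division-free arithmetic circuit over $K$ of polynomial size and constant depth can be simulated by a constant-depth network.

For exact depth bounds we need the approximation form of the theorem of Goldmann, Håstad and Razborov.

**Lemma 1** [8, 23] Let $f$ be a linear threshold function of $N$ Boolean variables with arbitrary weights, and let $0<\varepsilon<1$. There are a positive integer $T$ and an integer linear combination $\tilde f$ of threshold gates such that $|f-\tilde f/T|\le\varepsilon$ on all inputs. The number of gates, their weights, the coefficients and $T$ are all bounded by a polynomial in $N/\varepsilon$.

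Suppose the input consists of blocks $X_1,\dots,X_n$, each containing $O(1)$ residues modulo $p$. We call
$$F=\sum_\gamma\lambda_\gamma\Big(\prod_{i=1}^n f_{\gamma i}(X_i)\Big)$$
a *sum of products* if it has polynomially many terms, the $f_{\gamma i}$ are polynomials over $K$ of polynomial degree, and the maps $\lambda_\gamma:K\to\mathbb F_p$ are $\mathbb F_p$-linear. The next lemma adapts the multiple product network of [23].

**Lemma 2** Given $O(1)$ sums of products, consider any Boolean function of their zero tests and of one chosen bit of each. This function is in $\widehat{LT}_4$. If every block is a single bit, it is in $\widehat{LT}_3$.

*Proof.* Let $\mathcal A_j$ consist of the affine combinations of polynomially many $\widehat{LT}_j$ functions with polynomially bounded integer coefficients. For $j=0$, use the input bits. We have the following form of Muroga's construction [17]:

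$(*)$ A polynomially bounded integer function of $O(1)$ members of $\mathcal A_j$ belongs to $\mathcal A_{j+1}$.

To see this, pack the members into a single one as digits in a polynomially large base, and write the function as a combination of step functions.

Write $K=\mathbb F_p[t]/(\chi)$ with $\deg\chi=k$. Lift each $f_{\gamma i}$ to $\hat f_{\gamma i}\in\mathbb Z[t,X_i]$, with coefficients in $[0,p)$ and degree less than $k$ in $t$. Regard $\lambda_\gamma(t^j)$ as an integer in $[0,p)$, and put
$$N=\sum_{\gamma,j}\lambda_\gamma(t^j)\cdot[t^j]\prod_i\hat f_{\gamma i}(t,X_i).$$
Then $N\equiv F\pmod p$, and $N\ge0$ has polynomially many bits.

Choose polynomially bounded primes $\ell>nk$ whose product $\Lambda$ exceeds every value of $N$. By interpolation in $t$, $N\bmod\ell$ is a fixed $\mathbb F_\ell$-linear combination of the residues
$$\rho_{\ell\gamma a}=\prod_i\hat f_{\gamma i}(a,X_i)\bmod\ell,\qquad a=0,\dots,nk.$$
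Take discrete logarithms modulo $\ell$ in $[0,\ell-2]$, and assign the value $n\ell$ to zero. The logarithm of each factor depends on $O(1)$ forms $\sum_j(2^j\bmod\ell)x_j$ in the input bits, so it lies in $\mathcal A_1$. The sum of these logarithms determines $\rho_{\ell\gamma a}$. Hence $\rho_{\ell\gamma a}\in\mathcal A_2$.

By the Chinese Remainder Theorem, $N\equiv Y_1\pmod\Lambda$ for a linear form $Y_1$ in the $\rho$'s with coefficients in $[0,\Lambda)$. Reduce its coefficients modulo $p$ to get $Y_2$. If bit $j$ is wanted, reduce the coefficients of $Y_2$ modulo $2^{j+1}$ to get $Y_3$. Then
$$N=Y_1-\kappa_1\Lambda,\qquad F=Y_2+c_2-\kappa_2p,\qquad F\bmod2^{j+1}=Y_3+c_3-\kappa_32^{j+1},$$
where $c_2=-\kappa_1\Lambda\bmod p$ and $c_3=(c_2-\kappa_2p)\bmod 2^{j+1}$. The integers $\kappa_1,\kappa_2,\kappa_3$ are polynomially bounded.

For each candidate triple, $O(1)$ linear inequalities in the $\rho$'s express that it is the correct triple, and then decide both the zero test and bit $j$. Our Boolean function is therefore a sum of polynomially many mutually exclusive conjunctions. Each conjunction involves $O(1)$ threshold functions of the outputs of depth-2 networks.

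Apply Lemma 1 to these threshold functions, with a sufficiently small inverse polynomial $\varepsilon$, and multiply out. Every resulting product of gates is a function of $O(1)$ members of $\mathcal A_2$, so it lies in $\mathcal A_3$ by $(*)$. Round the coefficients to a common polynomially large denominator $T'$. The function is then within $1/3$ of $f'/T'$ for some $f'\in\mathcal A_3$, and one more gate computes it.

If the blocks are single bits, the logarithms already lie in $\mathcal A_0$, which saves a layer. $\square$

We now turn to the group law. The key observation concerns the function
$$\Phi_P(z)=\prod_{i=1}^n\theta(z+nP_i-S),\qquad S=P_1+\dots+P_n,$$
where $\theta$ is a theta function. The shifts $nP_i-S$ add up to zero, so $\Phi_P$ lies in a vector space of polynomial dimension that does not depend on $P$. Moreover, $\Phi_P(S+\gamma)=\prod_i\theta(nP_i+\gamma)$ can be evaluated without knowing $S$. As $\gamma$ runs over a finite subgroup, these values determine $S$ by a linear transformation.

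**Theorem 1** Let $A$ be an abelian variety of dimension $g$ over a field $k$. Let $L$ be an ample line bundle, $h=\dim H^0(A,L)$, and $0\neq\theta\in H^0(A,L)$. Assume that $nh$ is invertible in $k$, and put
$$V=H^0(A,L^n),\qquad W=H^0(A,[n]^*L).$$
There is an element $M\in\operatorname{End}(V)\otimes W^{\otimes n}$, defined over $k$, with the following properties.

1. For every $P\in A^n$ and $v\in V$, after trivializing the fibres involved,
$$M(P)\,v=v(S)\,\Phi_P. \tag{1}$$
Here $\Phi_P$ is a nonzero section of $L^n$ with the same divisor as $\prod_i\theta(z+nP_i-S)$.

2. Let $H$ be the group of points $\gamma$ with $\tau_\gamma^*L^n\cong L^n$, where $\tau_\gamma$ denotes translation. It has $h^2n^{2g}$ elements. Over any field over which all points of $H$ are defined, there are $B_\gamma\in\operatorname{End}(V)$ and $w_\gamma\in W$ such that
$$M(P)=\sum_{\gamma\in H}B_\gamma\prod_{i=1}^n w_\gamma(P_i). \tag{2}$$

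*Proof.* Define $f_i:A\times A^n\to A$ by $f_i(z,P)=z+nP_i-S$. The line bundle $\mathcal M=\bigotimes_i f_i^*L$ has the section $\Phi=\bigotimes_i f_i^*\theta$.

Since $\sum_i(nP_i-S)=0$, the theorem of the square shows that $\mathcal M$ restricts to $L^n$ on every $A\times\{P\}$. By the seesaw theorem [15], $\mathcal M\cong L^n\boxtimes\mathcal N$ for a line bundle $\mathcal N$ on $A^n$. Thus $\Phi\in V\otimes H^0(\mathcal N)$. Each $\Phi_P$ is a product of translates of $\theta$, so it is nonzero.

On the graph $z=S$ we have $f_i=nP_i$. Restricting $\mathcal M$ to this graph gives
$$S^*L^n\otimes\mathcal N\cong[n]^*L\boxtimes\dots\boxtimes[n]^*L.$$
Using this isomorphism, define $Mv=S^*v\otimes\Phi\in V\otimes W^{\otimes n}$. This proves part 1.

For $\gamma\in H$, fix an isomorphism $\tau_\gamma^*L^n\cong L^n$, and let $U_\gamma$ be the resulting operator $v\mapsto\tau_\gamma^*v$ on $V$. Since $\dim V=hn^g$ is invertible in $k$, the following facts hold [15, §§16, 23]:

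- $|H|=(\dim V)^2$;
- $U_\gamma U_\delta$ is a nonzero multiple of $U_{\gamma+\delta}$;
- for each $\gamma\ne0$ there is a $\delta$ with $U_\delta U_\gamma U_\delta^{-1}=\zeta U_\gamma$ and $\zeta\ne1$.

Hence $\operatorname{Tr}U_\gamma=0$ for $\gamma\neq0$, and $\operatorname{Tr}(U_\gamma U_\delta^{-1})$ equals $\dim V$ if $\gamma=\delta$ and $0$ otherwise. So the $U_\gamma^{-1}$ form a basis of $\operatorname{End}(V)$, and
$$M=\frac1{\dim V}\sum_{\gamma\in H}\operatorname{Tr}(U_\gamma M)\,U_\gamma^{-1}.$$

It remains to compute the traces. Since $[n]^*$ acts as the $n$-th power on $\operatorname{Pic}^0(A)$, we have
$$[n]^*(\tau_\gamma^*L\otimes L^{-1})\cong\tau_\gamma^*L^n\otimes L^{-n}\cong\mathcal O_A.$$
We may therefore regard $[n]^*\tau_\gamma^*\theta$ as an element $w_\gamma\in W$.

The operator $U_\gamma M(P)$ sends $v$ to $v(S)\,U_\gamma\Phi_P$, so its trace is $(U_\gamma\Phi_P)(S)$. As a section over $A^n$, this is the restriction of $\Phi$ to the graph $z=S+\gamma$, namely $\prod_i\theta(nP_i+\gamma)$, transported by an isomorphism of line bundles. Two isomorphisms between the same line bundles on the complete variety $A^n$ differ by a constant. Hence
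$$\operatorname{Tr}(U_\gamma M(P))=c_\gamma\prod_i w_\gamma(P_i) \tag{3}$$
with $c_\gamma$ independent of $P$. Take $B_\gamma=c_\gamma U_\gamma^{-1}/\dim V$. $\square$

Theorem 1 and Lemma 2 together give the networks.

**Theorem 2** Let $A\subset\mathbb P^d$ be a standard model over $\mathbb F_q$.

1. Iterated addition on $A$ has constant-depth networks.
2. If $q$ is prime, iterated addition on $A$ can be computed in $\widehat{LT}_4$, and subset summation in $\widehat{LT}_3$.

The polynomial bounds depend only on $d$.

*Proof.* Pad the input with the neutral element so that $p\nmid n$, and apply Theorem 1 with $h=d+1$. The group $H$ is generated by $2g$ elements, and Frobenius acts on it as an automorphism. So $H$ is defined pointwise over an extension $K$ of degree at most $|H|^{2g}$, which is polynomial. As $L$ is symmetric, $[n]^*L\cong L^{n^2}$, and the $w_\gamma$ are given by forms of degree $n^2$.

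Let $x_0,\dots,x_d$ be the coordinates. For an $\mathbb F_q$-linear functional $\lambda$ on $V$ and an index $a$, consider the *candidate*
$$\Big(\lambda\big(M(P)\,x_a^{n-1}x_j\big)\Big)_{j=0}^d=\lambda(\Phi_P)\,x_a(S)^{n-1}\,\big(x_0(S),\dots,x_d(S)\big).$$
Its entries lie in $\mathbb F_q$, and it is either zero or a coordinate vector of $S$. By (2), it is computable in constant depth. As $\lambda$ runs over a basis of $V^*$ and $a$ over all indices, some candidate is nonzero. Selecting the first such candidate proves part 1.

For part 2, we show that $O(1)$ functionals suffice. The zero set of $\theta$ has dimension $g-1$ and degree at most $\delta=g!\,h$. It therefore has at most $2\delta p^{e(g-1)}$ points over $\mathbb F_{p^e}$. Weil's bounds give
$$|A(\mathbb F_p)|\le(3p)^g,\qquad |A(\mathbb F_{p^e})|\ge(p^e/4)^g\quad(e\ge2).$$
Choose $e$, bounded in terms of $d$, with $p^e>2\delta(12p)^g$. By counting, some $z\in A(\mathbb F_{p^e})$ satisfies $\theta(z+Q)\ne0$ for all $Q\in A(\mathbb F_p)$.

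It follows that $\Phi_P(z)\ne0$ on every input. Evaluation at $z$ is an $\mathbb F_p$-linear map $V\to\mathbb F_{p^e}$, and we take its $e$ components as the functionals. There are now only $e(d+1)$ candidates, and by (2) their entries are sums of products. Each bit of the first nonzero candidate is a function of the kind in Lemma 2.

For subset summation, replace $w_\gamma(P_i)$ by $(1-b_i)w_\gamma(0)+b_iw_\gamma(P_i)$. The blocks are then single bits. $\square$

We can now determine which algebraic group laws can be iterated in constant depth.

**Definition 3** Fix a smooth connected algebraic group $G$ over a finite field $\mathbb F_{q_0}$, embedded as a locally closed subvariety of a projective space. *Multiple product in $G$* is the problem of computing homogeneous coordinates of $g_1\cdots g_n$ from those of $g_1,\dots,g_n\in G(\mathbb F_q)$, for all powers $q$ of $q_0$.

**Theorem 3** If $G$ is solvable, multiple product in $G$ has constant-depth networks. Otherwise it is $NC^1$-hard for some fixed $q$, and has no such networks unless $TC^0=NC^1$.

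*Proof.* The structure theorems used here can be found in [14, 19]. We may enlarge the ground field by a fixed finite extension. To return to coordinates over $\mathbb F_q$, expand the output vector in a basis over $\mathbb F_q$ and select a nonzero component. Any fixed morphism can be evaluated in constant depth, since it is given by tuples of forms on the members of a finite open cover.

By Chevalley's theorem there is a surjection $\pi:G\to A$ onto an abelian variety whose kernel $G_{\rm aff}$ is smooth, connected and affine.

Suppose $G$ is solvable. By Zarhin's trick, $A$ is contained in the principally polarized variety $(A\times A^\vee)^4$. Let $\Theta$ be a symmetric theta divisor on the latter, and choose $j\in\{4,5\}$ prime to $p$. The embedding by $j\Theta$ is projectively normal [16], so it is a standard model. By Theorem 2, all the partial sums $a_i=\pi(g_1)+\dots+\pi(g_i)$ can be computed in parallel in constant depth. Put $a_0=0$.

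By Rosenlicht's cross-section theorem, $\pi$ has a section on each member of a finite open cover of $A$. Define $\xi(a)$ using the first member that contains $a$. Then
$$g_1\cdots g_n=\xi(a_0)^{-1}\Big(\prod_{i=1}^n\xi(a_{i-1})\,g_i\,\xi(a_i)^{-1}\Big)\xi(a_n).$$
The $n$ inner factors lie in $G_{\rm aff}$. By the Lie–Kolchin theorem, this is a group of triangular matrices of some fixed order $c$. Each entry of their product is a sum of $O(n^c)$ products of entries, so it is computable in constant depth.

If $G$ is not solvable, the quotient of $G_{\rm aff}$ by its radical contains $SL_2$ or $PGL_2$ over a finite extension. By Lang's theorem, rational points of this quotient lift to $G_{\rm aff}$. So $G(\mathbb F_q)$ is a nonsolvable finite group for some $q$, and Barrington's theorem [3] applies. $\square$

In Theorem 2, two inputs with the same sum may give differently scaled outputs. The applications require that the output reveal nothing beyond the sum.

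**Definition 4** Let $E$ be an elliptic curve over $\mathbb F_q$ with neutral element $O$, and let $\Gamma\subset E(\mathbb F_q)$ be a subgroup of prime order $r$, given by $r$ and a generator. A *naming* of $\Gamma$ is an injective map $\nu:\Gamma\to\mathbb F_q^3$ computable in polynomial time.

We apply Theorem 1 to $E$, with $L=\mathcal O(O)$ and $n\ge4$ prime to $p$. We identify $V$ and $W$ with the spaces of polynomials in the Weierstrass coordinates $x,y$ that have a pole of order at most $n$ and $n^2$ at $O$, respectively. Here $H=E[n]$.

Formula (2) can then be constructed in expected polynomial time, up to a common factor in $K^*$, as follows.

- By factoring a division polynomial, construct an extension $K$ of polynomial degree over which $E[n^2]$ is defined. Enlarge it, if necessary, to supply the polynomially many points and interpolation nodes used below.
- We have $U_\gamma v(z)=f_\gamma(z)v(z+\gamma)$, where $\operatorname{div}f_\gamma=n(-\gamma)-n(O)$. Also $\operatorname{div}w_\gamma=[n]^*(-\gamma)-n^2(O)$. These functions are found by linear algebra.
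- Choose one tuple $P$ with all $P_i\notin E[n^2]$. Equation (1) gives $M(P)$ up to a scalar, and (3) then gives the $c_\gamma$.

Put $\varphi_P=M(P)1$. For tuples with all $P_i\ne O$, equation (1) says that
$$M(P)v=v(S)\,\varphi_P\ \text{ and }\ \varphi_P\ne0\qquad\text{if }S\ne O. \tag{4}$$
If $S=O$, then $M(P)$ annihilates $1$, $x$ and $y$, since these vanish at $O$ as sections of $L^n$.

For a nonzero integer combination $\alpha$ of $z,P_1,\dots,P_n$, write $\langle\alpha\rangle$ for the pull-back of the divisor $(O)$ along $\alpha$. Put $Z_i=S-nP_i$. By the definition of $M$, the rational function $\varphi_P(z)$ on $E\times E^n$ has divisor
$$\sum_i\langle z-Z_i\rangle-n\langle z\rangle+\Omega,\qquad\text{where }\ \Omega=n\langle S\rangle-n^2\sum_i\langle P_i\rangle. \tag{5}$$

Each zero $Z_i$ of $\varphi_P$ depends on all the inputs, but a difference $Z_i-Z_j$ depends on only two. This suggests taking the discriminant of $\varphi_P$.

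**Lemma 3** Suppose $p>n$. There is a form $\operatorname{Disc}$ of degree $2n$ on $V$, defined over $\mathbb F_q$, such that $R(P)=\operatorname{Disc}(\varphi_P)$ satisfies
$$\operatorname{div}R=2n^2\langle S\rangle+\sum_{i\ne j}\langle nP_i-nP_j\rangle-2n^3\sum_i\langle P_i\rangle. \tag{6}$$
This form has a division-free arithmetic circuit over $K$ of constant depth, constructible in polynomial time.

*Proof.* Fix a local parameter $t$ at $O$ and a nonzero translation-invariant derivation $D$, both over $\mathbb F_q$. For $v\in V$, let $\operatorname{lc}(v)$ be the coefficient of $t^{-n}$. If $\operatorname{lc}(v)=1$ and $v$ has the zeros $Y_1,\dots,Y_n$, counted with multiplicity, put $\Delta(v)=\prod_iDv(Y_i)$.

We first compute $\Delta$. By the residue theorem,
$$\sigma_k:=\sum_iDv(Y_i)^k=-\operatorname{Res}_O\,(Dv)^k\,\frac{dv}v.$$
Write $v=t^{-n}(1-\epsilon)$ with $\epsilon\in tK[[t]]$, so that $1/v=t^n\sum_j\epsilon^j$. For $k\le n$, only $O(n^2)$ terms of each series affect the residue. Thus $\sigma_k$ is one coefficient of a sum of polynomially many products of truncated series, and the coefficients of those series are affine in $v$. Since $p>n$, Newton's identities give
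$$\Delta=[T^n]\sum_{j=0}^n\frac1{j!}\Big(\sum_{k=1}^n(-1)^{k-1}\sigma_k\frac{T^k}k\Big)^j.$$
By interpolation, each coefficient extraction is a fixed linear combination of polynomially many evaluations. So $\Delta$ is a polynomial on the hyperplane $\operatorname{lc}=1$, and it has a division-free circuit of constant depth and polynomial size.

Define $\operatorname{Disc}(v)=\operatorname{lc}(v)^{2n}\Delta(v/\operatorname{lc}(v))$, for the moment as a rational function. Then
$$R=\operatorname{lc}(\varphi_P)^n\prod_iD\varphi_P(Z_i).$$
The function $\operatorname{lc}(\varphi_P)$ is the restriction of $t(z)^n\varphi_P(z)$ to $z=O$. Up to a nonzero constant, $D\varphi_P(Z_i)$ is the restriction of $\varphi_P(z)/t(z-Z_i)$ to $z=Z_i$. By (5), their divisors are
$$\sum_j\langle Z_j\rangle+\Omega\qquad\text{and}\qquad\sum_{j\ne i}\langle Z_i-Z_j\rangle-n\langle Z_i\rangle+\Omega.$$
In $\operatorname{div}R$ the terms $\langle Z_i\rangle$ cancel, and (6) follows.

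Next we show that $\operatorname{Disc}$ is a polynomial. Otherwise $\operatorname{Disc}=J/\operatorname{lc}^a$ with $a>0$ and a form $J$ not divisible by $\operatorname{lc}$. Over the algebraic closure, choose $v\ne0$ with $\operatorname{lc}(v)=0$ and $J(v)\ne0$. Write $\operatorname{div}v=\sum_i(Y_i)-n(O)$, so that $\sum_iY_i=O$.

Pick $S\notin\{O,Y_1,\dots,Y_n\}$ and points $P_i$ with $nP_i=S-Y_i$. Then $n\sum_iP_i=nS$, and changing $P_1$ by an $n$-torsion point makes $\sum_iP_i=S$. All $P_i$ differ from $O$, so $R$ is regular at $P$ by (6). Also $\varphi_P$ is a nonzero multiple of $v$. The identity $R\cdot\operatorname{lc}(\varphi_P)^a=J(\varphi_P)$ now has a zero left side and a nonzero right side, a contradiction.

Finally, take linear coordinates $(\operatorname{lc},v')$ on $V$. Then $\operatorname{Disc}=\sum_{j\le2n}\operatorname{lc}^{2n-j}\Delta_j(v')$, where the $\Delta_j$ are the homogeneous parts of $\Delta$. One more interpolation computes them. $\square$

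**Theorem 4** Given any elliptic curve $E$ over $\mathbb F_q$, a subgroup $\Gamma\subset E(\mathbb F_q)$ of prime order, and $n$, one can construct a naming $\nu$ of $\Gamma$ with the following property. From any $P_1,\dots,P_n\in\Gamma$, one can construct a constant-depth network computing
$$b\longmapsto\nu\Big(\sum_ib_iP_i\Big).$$
Both constructions take expected polynomial time, and the depth is an absolute constant.

*Proof.* Pad so that $n\ge4$ and $p\nmid n$. Two cases are immediate.

If $r\le4n^2$, find the discrete logarithms of the $P_i$ by exhaustive search. The sum is then determined by one linear form in $b$ with small weights, so $(*)$ gives its affine coordinates.

If $r\mid q-1$, the reduced Tate pairing with a random point of $E(\mathbb F_q)$ is an injective homomorphism $\Gamma\to\mathbb F_q^*$ with probability at least $1/2$. It is computable in polynomial time [7]. With this naming the problem is a multiple product.

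Assume from now on that $r>4n^2$ and that $r\nmid m$, where $m=q-1$. Choose $C_1,\dots,C_n\in\Gamma$ uniformly subject to $\sum_iC_i=O$, and put $Q_i=C_i+b_iP_i$. Then $S=\sum_iQ_i$ is the required sum. We want the $Q_i$ to be distinct and different from $O$ for every $b$. This amounts to $2n^2$ conditions, each failing with probability $1/r$, so a good choice is found after at most two trials on average.

Suppose $p<n$. Inversion in $K$ then has constant depth: expanding the exponent of $u^{|K|-2}$ in base $p$ gives a product of polynomially many Frobenius images of $u$, and Frobenius is $\mathbb F_p$-linear. Apply $M(Q)$ to $1,x,y$. If the results vanish, output $\nu(O)=0$. Otherwise divide by a nonzero coordinate of $\varphi_Q$. By (4), this gives $\nu(S)=(1,x(S),y(S))$.

The main case is $p>n$. For $S\neq O$, equation (4) gives
$$\operatorname{Disc}\big(M(Q)(1+Tx)\big)=(1+Tx(S))^{2n}R(Q),$$
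and likewise for $y$. Extract the coefficients of $T^0$ and $T^1$, noting that $2n$ is invertible. We obtain a constant-depth circuit which, on any tuple $Q$ of points different from $O$, outputs
$$R(Q)\cdot(1,x(S),y(S)) \tag{7}$$
if $S\ne O$, and zero if $S=O$.

Let $\psi$ be the $m$-th division polynomial, so that $\operatorname{div}\psi=[m]^*(O)-m^2(O)$. Its values can be computed in polynomial time by the doubling recurrences (see [13]). Define
$$\nu(O)=0,\qquad\nu(S)=\psi(S)^{2n^2}\cdot\big(1,x(mS),y(mS)\big)\quad(S\ne O).$$
Since $r\nmid m$, this is a naming of $\Gamma$.

Multiplication by $m$ pulls $\langle\alpha\rangle$ back to $m^2\langle\alpha\rangle+\operatorname{div}(\psi\circ\alpha)$. Hence (6) gives an identity of rational functions on $E^n$, with a constant $c\neq0$:
$$R(mQ)=c\,R(Q)^{m^2}\,\psi(S)^{2n^2}\prod_{i\ne j}\psi(nQ_i-nQ_j)\prod_i\psi(Q_i)^{-2n^3}. \tag{8}$$
Evaluate it at one of our tuples with $S\ne O$. Every argument of $\psi$ lies in $\Gamma\setminus\{O\}$, so every value of $\psi$ is finite and nonzero. By (6), $R(Q)\in\mathbb F_q^*$, and therefore $R(Q)^{m^2}=1$.

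The network looks up the coordinates of $mQ_i$ according to $b_i$, and runs the circuit (7) on the tuple $mQ$. Each factor in the last two products of (8) depends on at most two input bits, so its inverse can be stored in a table with at most four entries. Multiplying by these inverses and by $c^{-1}$ gives exactly $\nu(S)$. This also holds when $S=O$, where the output is zero.

The undetermined scalar in the construction of $M$ only changes $c$. We find the combined constant by one evaluation at $(P,2P,\dots,nP)$, where $P$ generates $\Gamma$. $\square$

A *fan-out gate* adds one control qubit, modulo 2, to any number of target qubits. Takahashi and Tani [24], building on [9], showed that unit-weight threshold gates can be implemented exactly by polynomial-size constant-depth circuits of one-qubit and fan-out gates. By copying and negating wires, the same holds for every constant-depth network.

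**Theorem 5**

1. Let $E$ be any elliptic curve over $\mathbb F_q$, let $P\in E(\mathbb F_q)$ have given prime order $r$, and put $s=\lceil\log_2q\rceil$. Given $Q=kP$, a classical algorithm running in expected time polynomial in $s$ finds $k\bmod r$ with probability at least $2/3$. It uses one run of a polynomial-size constant-depth quantum circuit of one-qubit and fan-out gates. With only one-qubit and CNOT gates, depth $O(\log s)$ suffices.

2. Suppose the decisional Diffie–Hellman assumption holds for a family of prime-order subgroups of elliptic curves over finite fields. Then the Naor–Reingold construction in these groups gives pseudorandom functions which, for each key, are computed by constant-depth networks.

*Proof.* For part 1 we may assume $r>10$. Let the list $P_1,\dots,P_n$ contain $\Theta(s)$ copies of each of $2^jP$ and $2^jQ$, for $0\le j\le\lceil\log_2r\rceil+1$. Write $S(b)=\sum_ib_iP_i$.

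Prepare the uniform superposition over $b$. Using Theorem 4, compute $\nu(S(b))$ into a second register, and uncompute all work qubits. Since $\nu$ is injective and depends only on the sum, the reduced state of the first register is
$$2^{-n}\sum_{S(b)=S(b')}|b\rangle\langle b'|=\frac1r\sum_\chi\ \bigotimes_{i=1}^n|\chi,i\rangle\langle\chi,i|,\qquad|\chi,i\rangle=\frac{|0\rangle+\chi(P_i)|1\rangle}{\sqrt2},$$
where $\chi$ runs over the characters of the group generated by $P$.

Measure half of the copies of each point in the Pauli $X$ basis, and half in the $Y$ basis. The outcomes are distributed as for a single uniformly random $\chi$. With probability at least $0.9$ they determine all the values $\chi(P)^{2^j}$ and $\chi(Q)^{2^j}$ to within a small constant error. Kitaev's classical reconstruction [10] then gives the $r$-th roots of unity $\chi(P)$ and $\chi(Q)=\chi(P)^k$ exactly. Unless $\chi$ is trivial, which has probability $1/r$, one division modulo $r$ gives $k$.

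Finally, a fan-out gate on polynomially many qubits has a CNOT circuit of depth $O(\log s)$.

For part 2, let $P$ generate the group $\Gamma$ of order $r$. The proof in [18], which applies to any prime-order group satisfying the assumption, shows that
$$u\longmapsto\Big(a_0\prod_{i:\,u_i=1}a_i\Big)P$$
is a pseudorandom function into $\Gamma$ for random $a_i\in\mathbb Z_r$. The scalar is a multiple product modulo $r$. Feed its bits to the network of Theorem 4 for the points $P,2P,4P,\dots$. Since $\nu$ is computable in polynomial time, the outputs are indistinguishable from the names of independent random points.

Apply a random $\mathbb F_2$-linear map to $\lfloor\frac12\log_2r\rfloor$ bits, chosen as part of the key. The assumption forces $r$ to be superpolynomial, and $\nu$ is injective. By the leftover hash lemma, polynomially many hashed names of independent random points are therefore statistically indistinguishable from uniform strings. Every stage has constant depth. $\square$
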